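# Expressive Capacity of Finitely Sampled Quantum Systems: An Elementary Proof from Eigentasks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sampling noise limits how many functions of its input a quantum system can resolve. Hu *et al.* expressed this limit as an exact formula for the expressive capacity, and identified the functions that exhaust it, the eigentasks. We prove both results by completing $K$ scalar squares and applying Parseval's identity once. The proof needs no matrix solution of the least-squares problem, no operators on a function space, and no cyclicity of the trace. It holds for any number of shots and for arbitrary square-integrable features, and it extends to singular Gram matrices.

## I. Introduction

A quantum system used for learning turns an input into a list of measurement frequencies, which are combined linearly to approximate a target function. Dambre *et al.* [1] proposed to assess such a feature generator by adding up its accuracy over an orthonormal basis of targets. Without noise, the total is the number of linearly independent features. Frequencies obtained from finitely many shots are noisy, however, and the total is then smaller.

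Hu *et al.* [2, 3] determined this total, the Expressive Capacity (EC), in terms of the spectrum of a generalized eigenproblem whose eigenvectors define the eigentasks. Their derivation passes through power series and infinite matrices. Polloreno, Wang and Tezak [4] independently obtained the same spectral expression for noisy reservoirs. The shortest derivations we know are the recent ones of Polloreno [5] and Kotoku *et al.* [6]. Like the original, they first solve the regression problem in matrix form, then reduce the sum over targets to a trace, and finally evaluate that trace spectrally.

In this article we start from the eigenvectors instead. In that basis the regression splits into independent problems in one real variable, and the matrix calculation is no longer needed. The capacity of each function, the EC and the role of the eigentasks all follow from a single identity.

The formula is not new, and two of our ingredients have close precedents. The orthogonality of the measured eigentasks is recorded in Appendix C 3 of Ref. [2], although it is not used there to derive the EC. The exchange of a sum over targets with a sum over orthogonal features comes from the noiseless theory [1]. Ramachandran and Massar [7] also apply that exchange with noise, and conclude that the EC is strictly below the number of features. Our contribution is to combine these two ingredients into a proof of the exact result.

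## II. Theoretical Analysis

### A. Noisy Features and Capacity

Our notation follows Ref. [2] and is collected in Appendix A. An input $\boldsymbol u$ is drawn from a distribution $p$, which may be discrete or continuous and of any dimension. After $S$ shots the system returns $K$ real features with finite second moments,

$$
\bar{\boldsymbol X}=\boldsymbol x(\boldsymbol u)+\frac{1}{\sqrt S}\,\boldsymbol\zeta,\qquad
\mathbb E[\boldsymbol\zeta\mid\boldsymbol u]=0,\qquad
\mathbb E[\boldsymbol\zeta\boldsymbol\zeta^T\mid\boldsymbol u]=\boldsymbol\Sigma(\boldsymbol u). \tag{1}
$$

For a state $\hat\rho(\boldsymbol u)$ measured with a POVM $\{\hat M_k\}$, one has $x_k=\mathrm{Tr}\{\hat M_k\hat\rho\}$ and $\boldsymbol\Sigma=\mathrm{diag}(\boldsymbol x)-\boldsymbol x\boldsymbol x^T$. We will not need this special form.

The symbol $\mathbb E$ averages over both inputs and shots, as in Ref. [3]. Appendix C 3 shows that this agrees with the limit of many sampled inputs used in Ref. [2]. The Gram and covariance matrices are $\mathbf G=\mathbb E[\boldsymbol x\boldsymbol x^T]$ and $\mathbf V=\mathbb E[\boldsymbol\Sigma]$. Since $\boldsymbol\zeta$ has mean zero at each input, every square-integrable $f(\boldsymbol u)$ satisfies $\mathbb E[f\boldsymbol\zeta]=0$. Hence

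$$
\mathbb E[f\bar{\boldsymbol X}]=\mathbb E[f\boldsymbol x],\qquad
\mathbb E[\bar{\boldsymbol X}\bar{\boldsymbol X}^T]=\mathbf G+\frac1S\mathbf V. \tag{2}
$$

Nothing else about the noise enters the proof.

Targets are normalized throughout so that $\mathbb E[f^2]=1$. The capacity of a target and the EC are

$$
C[f]=1-\min_{\boldsymbol W\in\mathbb R^K}\mathbb E\big[(f-\boldsymbol W^T\bar{\boldsymbol X})^2\big],\qquad
C_T=\sum_\ell C[f_\ell], \tag{3}
$$

where $\{f_\ell\}$ is any complete orthonormal basis of $L^2(p)$.

### B. Expressive Capacity and Eigentasks

As in Refs. [2, 3], we take $\mathbf G$ to be invertible; Appendix C 2 removes this assumption. There is then a basis $\{\boldsymbol r^{(k)}\}$ of $\mathbb R^K$ with

$$
\mathbf V\boldsymbol r^{(k)}=\beta_k^2\,\mathbf G\boldsymbol r^{(k)},\qquad
\boldsymbol r^{(j)T}\mathbf G\,\boldsymbol r^{(k)}=\delta_{jk},\qquad
0\le\beta_0^2\le\dots\le\beta_{K-1}^2. \tag{4}
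$$

The eigentasks are the orthonormal functions $y^{(k)}=\boldsymbol r^{(k)T}\boldsymbol x$, and their measured versions are $\bar y^{(k)}=\boldsymbol r^{(k)T}\bar{\boldsymbol X}$.

The theorem of Hu *et al.*, proven in full in Appendix B, is the following. *For every system of the form (1), every $S\in\mathbb N^+$ and every complete orthonormal basis $\{f_\ell\}$,*

$$
C_T=\mathrm{Tr}\left(\Big(\mathbf G+\frac1S\mathbf V\Big)^{-1}\mathbf G\right)=\sum_{k=0}^{K-1}\frac{1}{1+\beta_k^2/S}, \tag{5}
$$

*and the $k$th term of the sum is $C[y^{(k)}]$.*

We reach it through the capacity of a single target,

$$
C[f]=\sum_{k=0}^{K-1}\frac{\mathbb E[f\,y^{(k)}]^2}{1+\beta_k^2/S}. \tag{6}
$$

Equation (6) holds because the measured eigentasks are orthogonal, so the best weight for one does not depend on the weights given to the others. As $f$ runs through a basis, each numerator sums to one, which gives the spectral sum in Eq. (5). Equation (6) also shows that the eigentasks are the best-resolved orthonormal functions (Appendix C 1).

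### C. Comparison with Earlier Derivations

The proof in Appendix C of Ref. [2] expands features and targets in powers of a scalar input. It introduces a $K\times\infty$ coefficient matrix and the square root of an infinite moment matrix, solves a regularized regression, and takes the trace of an infinite matrix. A separate argument relates the eigenvectors of that matrix to Eq. (4).

References [5, 6] avoid power series. Polloreno writes the capacity as the trace of a product of two projectors on a space of random variables. He factors one projector through a pseudoinverse, applies cyclicity of the trace for finite-rank operators, and converts the resulting eigenvalues into those of Eq. (4) (Lemma IV.2 and Propositions V.1 and III.1 of Ref. [5]).

Kotoku *et al.* solve the normal equations, diagonalize $\mathbf G$ to whiten the signal, and carry the matrix inverse through that change of variables. They then rewrite each capacity as a trace, sum with a matrix form of Parseval's identity, and diagonalize the whitened noise (Eqs. (22)–(24) and (37)–(44) of Ref. [6]). In both derivations, the capacities of the individual eigentasks would require a further step.

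Appendix B shares with these proofs the moments (2), Parseval's identity, and the diagonalization (4) that already appears in the statement. The steps between them are replaced by the minimization of $\lambda c^2-2ac$ over a real number $c$. The trace plays no part in computing $C_T$, and is read off from its eigenvalues at the end.

## III. Discussion

We have shown that the EC formula is Parseval's identity applied to each eigentask, weighted by the fraction of its measured power that is signal. These weights are familiar elsewhere. They are the gains of a Wiener filter, and the squared (uncentered) canonical correlations [8] between $\boldsymbol x$ and $\bar{\boldsymbol X}$. Related spectra describe the consistency of reservoirs [9], and Hu and Gao [10] use the eigentask representation to study training and generalization errors.

The proof imports two textbook facts, and each is a special case of what is being proven. For $K=1$ and no noise, Eq. (5) is Parseval's identity for the single feature. For $\mathbf G=\mathbf I$, Eq. (4) is the spectral theorem for $\mathbf V$. Any proof of the full statement must therefore use or reprove both.

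## Appendix A: Table of Symbols

| Symbol | Meaning |
|---|---|
| $S$, $K$ | Numbers of shots and of features |
| $\boldsymbol x$, $\bar{\boldsymbol X}$ | Expected and measured features |
| $\mathbf G$, $\mathbf V$ | Gram matrix and mean noise covariance |
| $\beta_k^2$, $\boldsymbol r^{(k)}$ | Eigenvalues and eigenvectors in Eq. (4) |
| $y^{(k)}$, $\bar y^{(k)}$ | Eigentask and measured eigentask |
| $\lambda_k$ | Mean square of $\bar y^{(k)}$ |
| $a_k$ | Overlap $\mathbb E[f\,y^{(k)}]$ |

## Appendix B: Proof of the capacity formula

We use two standard results.

* *Spectral theorem.* A self-adjoint linear map on a finite-dimensional real inner product space has an orthonormal basis of eigenvectors.
* *Parseval's identity.* If $\{f_\ell\}$ is a complete orthonormal basis of $L^2(p)$, then $\sum_\ell\mathbb E[f_\ell\,y]^2=\mathbb E[y^2]$ for every $y\in L^2(p)$.

### 1. Eigentasks

The map $\mathbf G^{-1}\mathbf V$ is self-adjoint and nonnegative for the inner product $\boldsymbol r^T\mathbf G\boldsymbol r'$, because $\mathbf V$ is symmetric and positive semidefinite. The spectral theorem therefore gives Eq. (4). Put $\lambda_k=1+\beta_k^2/S$ and, for a target $f$, put $a_k=\mathbb E[f\,y^{(k)}]$. By Eq. (4),

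$$
\Big(\mathbf G+\frac1S\mathbf V\Big)\boldsymbol r^{(k)}=\lambda_k\,\mathbf G\boldsymbol r^{(k)}, \tag{B1}
$$

so Eq. (2) becomes

$$
\mathbb E[f\,\bar y^{(k)}]=a_k,\qquad \mathbb E[\bar y^{(j)}\bar y^{(k)}]=\lambda_k\delta_{jk}. \tag{B2}
$$

### 2. Capacity of one function

Every weight vector can be written as $\boldsymbol W=\sum_kc_k\boldsymbol r^{(k)}$, and then $\boldsymbol W^T\bar{\boldsymbol X}=\sum_kc_k\bar y^{(k)}$. By Eq. (B2),

$$
\begin{aligned}
\mathbb E\big[(f-\boldsymbol W^T\bar{\boldsymbol X})^2\big]
&=1+\sum_k\big(\lambda_kc_k^2-2a_kc_k\big)\\
&=1-\sum_k\frac{a_k^2}{\lambda_k}+\sum_k\lambda_k\Big(c_k-\frac{a_k}{\lambda_k}\Big)^2 .
\end{aligned} \tag{B3}
$$

The minimum is at $c_k=a_k/\lambda_k$. Thus $C[f]=\sum_ka_k^2/\lambda_k$, which is Eq. (6). In particular, $C[y^{(k)}]=1/\lambda_k$.

### 3. Expressive capacity

Sum Eq. (6) over the basis. All terms are nonnegative, so the two sums may be exchanged. Parseval's identity and $\mathbb E[(y^{(k)})^2]=1$ give

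$$
C_T=\sum_k\frac1{\lambda_k}\sum_\ell\mathbb E[f_\ell\,y^{(k)}]^2=\sum_k\frac1{\lambda_k}. \tag{B4}
$$

By Eq. (B1), the matrix $(\mathbf G+\mathbf V/S)^{-1}\mathbf G$ multiplies each basis vector $\boldsymbol r^{(k)}$ by $1/\lambda_k$, so its trace is the same sum. This proves Eq. (5). ∎

## Appendix C: Consequences and extensions

The proof in Appendix B does not depend on this appendix.

### 1. Eigentasks as extrema of the capacity

By Eq. (6) and Bessel's inequality $\sum_ka_k^2\le1$, the eigentask $y^{(k)}$ maximizes $C[f]$ among targets orthogonal to $y^{(0)},\dots,y^{(k-1)}$. A target orthogonal to all eigentasks has capacity zero.

The first $m$ eigentasks are also jointly optimal, by an argument of Fan [11]. Let $h_1,\dots,h_m$ be orthonormal, with $1\le m\le K$, and put $t_k=\sum_i\mathbb E[h_i\,y^{(k)}]^2$. Bessel's inequality, applied to each of the two orthonormal families, gives $0\le t_k\le1$ and $\sum_kt_k\le m$. With $\mu=1/\lambda_{m-1}$,

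$$
\sum_{i=1}^mC[h_i]=\mu\sum_kt_k+\sum_k\Big(\frac1{\lambda_k}-\mu\Big)t_k
\le m\mu+\sum_{k<m}\Big(\frac1{\lambda_k}-\mu\Big)=\sum_{k<m}C[y^{(k)}]. \tag{C1}
$$

Every $C[y^{(k)}]$ is positive, so no orthonormal family of fewer than $K$ functions accounts for all of $C_T$.

### 2. Singular Gram matrices

Now let $\mathbf G$ have any rank, and let $\mathcal R$ be the range of $\mathbf G+\mathbf V$. Both matrices are positive semidefinite, so $\mathcal R^\perp=\ker\mathbf G\cap\ker\mathbf V$. By Eq. (2), a weight vector in $\mathcal R^\perp$ gives $\boldsymbol W^T\bar{\boldsymbol X}=0$ almost surely. We may therefore restrict $\boldsymbol W$ to $\mathcal R$.

On $\mathcal R$, the matrix $\mathbf G+\mathbf V$ defines an inner product. The spectral theorem gives a basis $\{\boldsymbol r^{(k)}\}$ of $\mathcal R$, orthonormal for this inner product, in which the quadratic form of $\mathbf G$ is diagonal. By subtraction, that of $\mathbf V$ is diagonal too:

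$$
\boldsymbol r^{(j)T}\mathbf G\boldsymbol r^{(k)}=g_k\delta_{jk},\qquad
\boldsymbol r^{(j)T}\mathbf V\boldsymbol r^{(k)}=v_k\delta_{jk},\qquad g_k,v_k\ge0,\quad g_k+v_k=1. \tag{C2}
$$

Define $y^{(k)}$, $\bar y^{(k)}$ and $a_k$ from this basis as before. Equations (B2) and (B3) then hold with $\lambda_k=g_k+v_k/S>0$, and the inner sum in Eq. (B4) equals $g_k$. Hence

$$
C_T=\sum_k\frac{g_k}{\lambda_k}=\sum_{k:\,g_k>0}\frac1{1+\beta_k^2/S},\qquad \beta_k^2=\frac{v_k}{g_k}. \tag{C3}
$$

The last sum has $\mathrm{Rank}\,\mathbf G$ terms, so $C_T\le\mathrm{Rank}\,\mathbf G$, with equality in the limit $S\to\infty$.

To recover the trace form, note that $g_k\mathbf V\boldsymbol r^{(k)}-v_k\mathbf G\boldsymbol r^{(k)}$ lies in $\mathcal R$ and has zero dot product with every $\boldsymbol r^{(j)}$. It therefore vanishes. Thus $\mathbf V\boldsymbol r^{(k)}=\beta_k^2\mathbf G\boldsymbol r^{(k)}$ whenever $g_k>0$, and for all $k$

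$$
g_k\Big(\mathbf G+\frac1S\mathbf V\Big)\boldsymbol r^{(k)}=\lambda_k\,\mathbf G\boldsymbol r^{(k)}. \tag{C4}
$$

The pseudoinverse $(\mathbf G+\mathbf V/S)^+$ inverts $\mathbf G+\mathbf V/S$ on $\mathcal R$. Consequently $(\mathbf G+\mathbf V/S)^+\mathbf G$ multiplies $\boldsymbol r^{(k)}$ by $g_k/\lambda_k$ and vanishes on $\mathcal R^\perp$. Its trace is $C_T$, in agreement with Refs. [3, 5].

### 3. The limit of many sampled inputs

Take $N$ independent inputs, each measured with its own $S$ shots. The empirical mean squared error is a quadratic polynomial in $\boldsymbol W$. Its finitely many coefficients are sample means of the integrable variables $f^2$, $f\bar X_j$ and $\bar X_j\bar X_k$. By the strong law of large numbers, they converge almost surely to the coefficients of the loss in Eq. (3).

Almost surely, both losses depend only on the component of $\boldsymbol W$ in $\mathcal R$, where $\mathbf G+\mathbf V/S$ is positive definite. The minimum of a quadratic polynomial is continuous in its coefficients wherever the quadratic part is positive definite. The empirical capacity of each target therefore converges almost surely to $C[f]$ as $N\to\infty$.
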